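# How large must the price range be in uniform price day-ahead electricity auctions with ramping constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MILP of Madani and Van Vyve for auctions with minimum profit conditions confines prices to a range $[-\bar\pi,\bar\pi]$, from which its big-M constants are derived. We study how large $\bar\pi$ must be when all limit prices lie in $[0,1]$. We allow hourly bids, ramp-constrained bids without start-up costs or minimum outputs, flat block bids and price-taking load, on a transport network with $L$ locations and $T$ periods.

With one location, the worst case is exactly $\lfloor (T+1)^2/4\rfloor$. For $L\ge2$ and $T\ge3$, it is $2^{\Theta(LT)}$. Four plants with marginal costs 0 and 1, one line, and integer price-taking loads of at most 12 already force a price of 984 over 24 periods, and of more than $3\cdot10^{10}$ over 96 periods. With ramp-constrained demand and one block bid, no price-taking load is needed, and any range below an exponential threshold can reduce the optimal welfare to zero. We also show that the prices supporting a dispatch are described by difference constraints with one location, whereas with two they can encode any rational polyhedron in standard form.

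## 1 Introduction

### 1.1 Price ranges in primal-dual formulations of day-ahead auctions

European day-ahead auctions look for a dispatch together with uniform prices. At these prices, hourly bids and the network must be at equilibrium, and no accepted bid may make a loss. Madani and Van Vyve [1] introduced MP bids, which carry a minimum profit or maximum payment condition, and expressed these requirements as a MILP without auxiliary variables, called MarketClearing-MPC. They also extended it to ramping constraints.

The formulation needs a technical condition, $\pi_{l,t}\in[-\bar\pi,\bar\pi]$, which also determines the constants $M_c$ that switch off the conditions of rejected bids. It is noted in [1] that a sufficiently large $\bar\pi$ excludes no relevant solution, but no value is given. Smaller constants give a tighter and numerically safer formulation, so one would like $\bar\pi$ to be a moderate multiple of the largest limit price. This article shows how far that is possible.

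### 1.2 Contribution and structure of this article

Let $\Lambda(L,T)$ be the smallest $\bar\pi$ that never excludes a dispatch which could otherwise be priced, over the markets of Section 2.2. These have limit prices in $[0,1]$ and arbitrary quantities, and their only non-convex bids are flat blocks. Table 1 summarizes the results, with $\Phi_1=\Phi_2=1,\ \Phi_3=2,\dots$ the Fibonacci numbers.

| Case | $\Lambda(L,T)$ |
|---|---|
| $L=1$ | $\lfloor (T+1)^2/4\rfloor$ |
| $T=1$ | $1$ |
| $T=2$ | $L+1$ |
| $L\ge2,\ T\ge3$ | between $\max(2,\Phi_{\lceil T/2\rceil})^{\lfloor L/2\rfloor}$ and $4LT^3\,2^{(L-1)T}$ |

*Table 1: The price range needed in the worst case.*

All lower bounds in the table hold for textbook convex economic dispatch. The load is price-taking, each plant has a constant capacity, cost and pair of ramp limits, and the network is a path. The exponential growth thus needs neither indivisibilities nor loop flows. It starts with two locations, the network used for Spain and Portugal in the experiments of [1].

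Section 2 gives a toy example and the model. Section 3 reviews earlier work and settles the case of one location. Section 4 treats networks and draws the consequences for big-M constants and welfare. Section 5 concerns the price test in the decomposition procedure of [1], and Section 6 evaluates the bounds for usual horizons.

## 2 Ramping constraints and clearing prices

### 2.1 The problem on a toy example

Three plants of capacity 4 serve the load $(2,9,2)$ at one location.

| Plant | Marginal cost | Ramp-up limit | Ramp-down limit | Optimal output |
|---|---|---|---|---|
| 1 | 1 | 2 | 4 | $(1,3,0)$ |
| 2 | 1 | 4 | 2 | $(0,3,1)$ |
| 3 | 0 | 2 | 2 | $(1,3,1)$ |

*Table 2: Toy instance.*

Plant 1 can move slightly up or down in periods 1 and 2 together. It is therefore content with its schedule only if $\pi_1+\pi_2=2$. In the same way, plant 2 requires $\pi_2+\pi_3=2$ and plant 3 requires $\pi_1+\pi_2+\pi_3=0$. The prices are $(-2,4,-2)$, although all costs lie in $[0,1]$.

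A ramp-constrained plant thus fixes the average price over an interval. The question is how much such equations can amplify one another.

### 2.2 Market model and notation

A *cell* is a pair $(l,t)$ of a location and a period. An *interval* $I$ is a set of consecutive periods, and $\pi_l(I)=\sum_{t\in I}\pi_{l,t}$.

The network is a transport (ATC) network: in each period, the flow on each line lies in a given closed bounded interval containing 0. Each cell has a price-taking load $D_{l,t}\ge0$. Both features fit the abstract linear network of [1], a load being a network variable fixed by two inequalities.

Each bid belongs to one location and is of one of the following kinds.

- A **ramping bid** is an offer or demand MP bid with ramping constraints, no start-up cost and no minimum acceptance ratio. Its schedule of net outputs ranges over
$$Y=\{y\in\mathbb R^T:\ \underline y_t\le y_t\le\overline y_t,\quad -RD\le y_{t+1}-y_t\le RU\ \ (t<T)\}\ni 0 .$$
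Its cost is $\sum_t k_t(y_t)$, where $k_t$ is convex and piecewise linear, $k_t(0)=0$, and the slopes are the limit prices. The utility of demand counts as a negative cost.
- An **hourly bid** is a single step in one period, without ramp limits.
- A **flat block** has net output $q\mathbf 1_I$ and cost $qP|I|$, where $q\ne0$ and $P$ is its limit price.

All limit prices lie in $[0,1]$. This is a normalization, since an increasing affine change of the limit prices changes clearing prices in the same way.

A *plant* is a ramping offer with the same capacity and the same single limit price in every period. A *pool* is a market whose bids are all plants.

### 2.3 Supporting prices

A *selection* is a set of accepted bids that includes all hourly bids. A *dispatch* consists of a selection, schedules for its bids, and flows, such that net output plus net imports equals the load in every cell. Its *welfare* is minus its total cost.

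At prices $\pi$, the *surplus* of a bid is its revenue minus its cost. The *rent* of a flow $f$ from $l$ to $l'$ in period $t$ is $(\pi_{l',t}-\pi_{l,t})f$. The prices *support* a dispatch if

1. every accepted ramping or hourly bid has a surplus-maximizing schedule,
2. every flow maximizes its rent, and
3. every accepted block has a non-negative surplus.

Since $0\in Y$, the MP condition of a ramping bid follows from condition 1. By [1, Theorems 1 and 2, and Section 4], MarketClearing-MPC with the price range condition describes exactly the dispatches and their supporting prices in $[-\bar\pi,\bar\pi]$, provided that the $M_c$ are large enough for this range.

**Definition.** $\Lambda(L,T)$ is the least $\bar\pi$ such that, in every market of Section 2.2 with $L$ locations and $T$ periods, every dispatch that has supporting prices has some in $[-\bar\pi,\bar\pi]$.

The blocks have to be flat for such a bound to exist. Let a sell block with profile $(1,\varepsilon)$ and limit price 1 serve the load $(1,\varepsilon)$, while an hourly offer at price 0 stays unexecuted in period 1. Then $\pi_1\le0$, and so $\pi_2\ge1+1/\varepsilon$.

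Multiplying the balance equations by arbitrary prices gives, for every dispatch,
$$\text{welfare}=\sum\text{surpluses}+\sum\text{rents}-\sum_{l,t}\pi_{l,t}D_{l,t}.\tag{1}$$

**Observation 1.** *If two dispatches have the same selection and both have supporting prices, they have the same supporting prices.*

Indeed, by (1), a supported dispatch maximizes welfare for its selection, so the two welfares are equal. At prices supporting one dispatch, every term of (1) must then be maximal for the other too.

A bid with a single limit price $P$ and schedule $y$ is *marginal on $I$* if $y\pm\varepsilon\mathbf 1_I\in Y$ for some $\varepsilon>0$.

**Observation 2.** *If such a bid at $l$ is marginal on $I$, supporting prices satisfy $\pi_l(I)=P|I|$. If a flow is strictly between its bounds, the prices at its two ends are equal.*

## 3 The price range with one location

### 3.1 Bounding clearing prices: literature review

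The price range condition already appears in [2], which notes that clearing prices may leave the range allowed for bids. The effect of ramping on prices is also known qualitatively. Guo, Chen and Tong [3] study multi-interval pricing in terms of ramping multipliers. Liu and Conejo [4] describe the price fluctuations caused by binding ramps, and Johnson and Karney [5] obtain negative bids in a two-period model. We know of no earlier determination of the worst case as a function of the horizon and the network.

For general linear bilevel programs, verifying a big-M is hard [6], while valid constants of polynomial encoding length can be computed [7]. These results do not say whether large constants are needed in the very structured programs that auctions give.

Several of our tools are classical. Passing to cumulative sums to turn interval constraints into network constraints goes back to Veinott and Wagner [8]. The level-set decomposition in Lemma 1 is standard in discrete convex analysis [9]. Ill-conditioned 0/1 matrices have long been studied [10], and the Fibonacci recurrence is a familiar way to obtain them. The work here is to realize such systems with plants and lines. Section 5 is in the spirit of the universality theorems of Itai [11] and of De Loera and Onn [12].

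### 3.2 Interval equations

**Lemma 1 (Interval test).** *The prices at which a given schedule of a ramping or hourly bid at $l$ maximizes surplus are described by inequalities $\pi_l(I)\le b$ or $\pi_l(I)\ge b$, with $I$ an interval and $0\le b\le|I|$.*

*Proof.* A direction $d$ is feasible at the schedule if and only if it satisfies the conditions imposed by the tight constraints. Each of these has the form $d_t\le0$, $d_t\ge0$, $d_{t+1}\le d_t$ or $d_{t+1}\ge d_t$.

Let $d$ be feasible, let $\lambda>0$, and let $I$ be a maximal interval in $\{t:d_t>\lambda\}$. The vector $\mathbf 1_I$ is positive only where $d$ is, and it rises or falls only where $d$ does. Hence it is a feasible direction. The same holds for $-\mathbf 1_I$ when $I$ is a maximal interval in $\{t:d_t<-\lambda\}$.

Let $k_t^+$ and $k_t^-$ be the right and left slopes of the cost at the schedule. The derivative of the surplus along $d$ is
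$$\sum_{t:\,d_t>0}(\pi_{l,t}-k_t^+)d_t+\sum_{t:\,d_t<0}(\pi_{l,t}-k_t^-)d_t .$$
This is the integral over $\lambda>0$ of the sum of the derivatives along the interval directions just described. By concavity, the schedule is optimal if and only if no feasible direction $\pm\mathbf 1_I$ improves it. These conditions read $\pi_l(I)\le\sum_{t\in I}k_t^+$ and $\pi_l(I)\ge\sum_{t\in I}k_t^-$. ∎

**Lemma 2 (Basic prices).** *A dispatch that has supporting prices has some that solve a nonsingular system of $LT$ equations, each of which is either an interval equation $\pi_l(I)=b$ with $0\le b\le|I|$, or a line equation $\pi_{l,t}=\pi_{l',t}$.*

*Proof.* The condition for a block has the form given in Lemma 1, and those for flows have the form $\pi_{l,t}\le\pi_{l',t}$. So the supporting prices form a polyhedron. A minimal face is the affine space obtained by setting some linearly independent inequalities to equality. Complete these to a nonsingular system by equations $\pi_{l,t}=0$, which are interval equations. ∎

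### 3.3 The exact range

The next lemma supplies the plants of the extremal example.

**Lemma 3 (Peaks).** *Suppose that $\pi_l(I)=P|I|$, that $m\in I$, and that $\pi_{l,t}\le P$ in every period $t\ne m$. Then some plant with limit price $P$ has a surplus-maximizing schedule that is positive on $I$ and marginal on $I$.*

*Proof.* Let $I=[a,b]$. Take capacity 1, $RU=1/(m-a+1)$ and $RD=1/(b-m+1)$. For $h\in[0,1]$, define the feasible schedule
$$y_t(h)=\begin{cases}\max\{0,\ h-(m-t)RU\}&t\le m,\\ \max\{0,\ h-(t-m)RD\}&t\ge m.\end{cases}$$
Every feasible schedule with $y_m=h$ is at least $y(h)$ in each period. Its surplus is therefore at most $\psi(h)=\sum_t(\pi_{l,t}-P)y_t(h)$.

The function $\psi$ is concave, because its term for $m$ is linear and the others are non-positive multiples of convex functions. For $1-1/T<h<1$, the support of $y(h)$ is exactly $I$ and $y'(h)=\mathbf 1_I$. Hence $\psi'(h)=0$, and $y(h)$ is the required schedule. ∎

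**Theorem 1 (One location).** *Let $\kappa_T=\lfloor (T+1)^2/4\rfloor$. Then $\Lambda(1,T)=\kappa_T$. More precisely:*

*(I) In a market of Section 2.2 with one location, a dispatch that has supporting prices has some in $[1-\kappa_T,\kappa_T]$.*

*(II) For $T\ge2$, there is a pool of $T$ plants with costs in $\{0,1\}$ in which every welfare-maximizing dispatch has unique supporting prices, one of which equals $\kappa_T$.*

*Proof.* (I) Take the prices of Lemma 2, and put $\Pi_t=\pi_1+\dots+\pi_t$ and $\Pi_0=0$. The equation of an interval $[a+1,b]$ gives $\Pi_b-\Pi_a$ a value in $[0,b-a]$. Represent it by the edge $\{a,b\}$. The $T$ equations are independent, so the edges form a spanning tree on $\{0,\dots,T\}$.

Follow the tree path from $t-1$ to $t$. A rightward step increases $\Pi$ by at most its length, and a leftward step does not increase it. The rightward steps that cross the gap between $j-1$ and $j$ have distinct starting points in $\{0,\dots,j-1\}$ and distinct end points in $\{j,\dots,T\}$. Counting their total length gap by gap gives
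$$\pi_t\le\sum_{j=1}^T\min(j,T+1-j)=\kappa_T .$$
The vector $\mathbf 1-\pi$ solves a system of the same kind, so $\pi_t\ge1-\kappa_T$.

(II) Put $m=\lceil T/2\rceil$ and $w=T+1-m\in\{m,m+1\}$, so that $mw=\kappa_T$. Define
$$\pi^*_m=mw,\qquad \pi^*_w=0\ \text{ if }w\ne m,\qquad \pi^*_t=-w\ \text{ for }t\notin\{m,w\}.$$
Each of the $m$ intervals of length $w$ contains $\{m,w\}$ and $m-1$ other periods, so its average price is 1. Each of the $m-1$ intervals of length $w+1$ has average price 0.

For each of these intervals, take the plant and schedule of Lemma 3, with $P=1$ or $P=0$ respectively. If $T$ is even, add a plant with cost 0 whose capacity and ramp limits equal 1. It produces 1 in period $m$, $1/2$ in period $w$, and nothing otherwise. This makes $T$ plants. Let the load be their total output, so that $\pi^*$ supports the dispatch.

By Observation 2, any supporting prices have the same interval averages as $\pi^*$, and satisfy $\pi_w=0$ if $T$ is even. Subtracting the equations of nested intervals gives $\pi_t=-w$ for $t<m$ and for $t>w$, and then $\pi_m=mw$. So the prices are unique.

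Since $\pi^*_m>1$, every plant has a positive maximum surplus. By (1), every welfare-maximizing dispatch then accepts all plants and is supported by $\pi^*$. Observation 1 completes the proof of (II).

For $T=1$, a half-loaded plant with cost 1 shows that $\Lambda(1,1)\ge1$. ∎

## 4 Handling a transmission network

An unsaturated line copies a price from one location to another, and a saturated line lets the two prices differ. Alternating between these states allows a price that has been amplified once to be amplified again.

### 4.1 Four plants and one line

Let $T$ be a positive multiple of 4. Locations $A$ and $B$ are joined by a line of capacity 1 in each direction. Each location has

- a *slow-up* plant, with cost 1, capacity 4, $RU=2$ and $RD=4$;
- a *slow-down* plant, with cost 0, capacity 8, $RU=8$ and $RD=2$.

Table 3 gives the loads and a feasible dispatch.

| $t \bmod 4$ | 1 | 2 | 3 | 0 |
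|---|---|---|---|---|
| Slow-up plant at $A$ | 1 | 3 | 3 | 4 |
| Slow-down plant at $A$ | 1 | 7 [8] | 5 [8] | 3 [8] |
| Load at $A$ | 1 | 10 [11] | 9 [12] | 7 [12] |
| Flow from $A$ to $B$ | 1 | 0 | −1 | 0 |
| Slow-up plant at $B$ | 3 | 4 | 1 | 3 |
| Slow-down plant at $B$ | 5 | 3 | 1 | 7 [8] |
| Load at $B$ | 9 | 7 | 1 | 10 [11] |

*Table 3: The four-plant pool. Values in brackets apply in the last four periods.*

Throughout Section 4, $(X_k,Z_k)$ denotes $(A,B)$ for odd $k$ and $(B,A)$ for even $k$.

**Theorem 2 (Fibonacci prices).** *Exactly one price vector supports a dispatch of the four-plant pool. In period $2k$, its price at both locations is $g_k=\Phi_{k+4}-3$.*

*Proof.* We first apply Observation 2 to the dispatch of Table 3, for $k=1,\dots,T/2$.

- The line is unsaturated in period $2k$. The two locations therefore have a common price, which we call $g_k$.
- The slow-up plant at $Z_k$ is marginal on $\{2k-1\}$. Hence $\pi_{Z_k,2k-1}=1$.
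- The slow-up plant at $X_k$ is marginal on $\{2k-1,2k\}$. Hence $\pi_{X_k,2k-1}=2-g_k$.
- The slow-down plant at $X_k$ is marginal on $W_k=[2k-4,2k-1]\cap[1,T]$, where it produces $(7,5,3,1)$ or a final part of this sequence. Hence $\pi_{X_k}(W_k)=0$.

The prices at $X_k$ on $W_k$ are
$$(2-g_1)\ \text{ for }k=1,\qquad(1,\ g_1,\ 2-g_2)\ \text{ for }k=2,\qquad(g_{k-2},\ 1,\ g_{k-1},\ 2-g_k)\ \text{ for }k\ge3.$$
It follows that $g_1=2$, $g_2=5$ and $g_k=g_{k-1}+g_{k-2}+3$. The solution is $g_k=\Phi_{k+4}-3$.

We next check that these prices support the dispatch. In period $2k-1$, the line is saturated from the price $2-g_k\le0$ towards the price 1, as required.

Over periods $2k-1$ and $2k$, the slow-up plant at $X_k$ earns $(g_k-1)(y_{2k}-y_{2k-1})\le2(g_k-1)$. The one at $Z_k$ earns $(g_k-1)y_{2k}\le4(g_k-1)$. Table 3 attains both bounds for every $k$.

For the slow-down plants we use summation by parts. With $\sigma_i=p_1+\dots+p_i$,
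$$\sum_{i=1}^jp_iy_i=\sigma_jy_j+\sum_{i<j}\sigma_i(y_i-y_{i+1}).\tag{2}$$
On $W_k$, the partial sums of the prices at $X_k$ are non-negative and the last is zero. The surplus on $W_k$ is therefore maximized by falling at the full rate 2. The intervals $W_k$ of a location are disjoint and cover all periods, except the last three at $A$ and the last one at $B$. In those periods the price is positive and the plant runs at capacity.

Finally, the total load in period $T$ is 23, and any three plants supply at most 20. Every dispatch thus accepts all four plants, and Observation 1 applies. ∎

**Corollary 1 (Price range and big-M).** *For the four-plant pool, MarketClearing-MPC is infeasible whenever $\bar\pi<\Phi_{T/2+4}-3$.*

*Add a sell block $c$ at $A$ in period $T$, with quantity 24 and limit price 0. Even without a price range condition, the formulation is then infeasible unless $M_c\ge24(\Phi_{T/2+4}-3)$.*

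*Proof.* The first claim follows from Theorem 2. The block exceeds the total load, so it is always rejected and the prices are unchanged. The formulation requires
$$s_c\ge s^{max}_{hc}-s^{min}_{hc}-M_c(1-u_c),\qquad s^{max}_{hc}-s^{min}_{hc}=24\,\pi_{A,T},$$
where $u_c$ is the acceptance variable of the block and $s_c$ is its surplus variable. It also forces $s_c=0$ when $u_c=0$ [1, Theorem 2]. Hence $M_c\ge24\,\pi_{A,T}$. ∎

### 4.2 Two-sided auctions

We now remove the price-taking load. Call an interval $I$ at $l$ a *window* for the prices $\pi$ and the limit price $P$ if $\pi_l(I)=P|I|$ and the partial sums $\sigma_i$ of $\pi_{l,t}-P$ along $I$ have one sign. The window is *rising* if all $\sigma_i\le0$, and *falling* if all $\sigma_i\ge0$.

For an interval of length $j$, define two offers with limit price $P$ and capacity $j$ on $I$.

- The *rising offer* has $RU=1$ and $RD=j$. Its *reference schedule* on $I$ is $(\tfrac12,\tfrac32,\dots,j-\tfrac12)$.
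- The *falling offer* has $RU=j$ and $RD=1$. Its reference schedule is the reverse of this sequence.

Outside $I$, the capacity is either $j$, which gives a plant, or 0, which gives a *confined* offer.

**Lemma 4 (Windows).** *If $I$ is a rising window, the rising offer, in either version, has a surplus-maximizing schedule that equals the reference schedule on $I$ and is marginal on $I$. The maximum surplus of the confined offer is $\sum_i|\sigma_i|$.*

*Conversely, if the reference schedule maximizes the surplus of the confined rising offer, then $I$ is a rising window. The same statements hold with "falling" in place of "rising".*

*Proof.* Take any feasible schedule and replace its values on $I$ by $(\theta,1+\theta,\dots,j-1+\theta)$, with $\theta\in[0,1]$. The result is feasible, because the rises into and out of $I$ are at most 1 and falls are unrestricted. By (2), these values attain the largest possible surplus on $I$, namely $-\sum_i\sigma_i$. Starting from an optimal schedule and taking $\theta=\frac12$ proves the first part.

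For the converse, marginality gives $\sigma_j=0$. Raising the first $i$ values slightly is feasible, so $\sigma_i\le0$. The falling case follows by reversing time. ∎

A demand bid earns $P-\pi_{l,t}$ per unit consumed. The lemma therefore also holds for demand bids, with the two kinds of window exchanged. All quantities and ramp limits of a bid may be scaled by a positive factor.

The next lemma is a homogeneous form of the recurrence in Theorem 2. Number the periods $0,\dots,2n$, and define $\pi^\circ$ by
$$\pi^\circ_{A,2k}=\pi^\circ_{B,2k}=\Phi_{k+1},\qquad \pi^\circ_{X_k,2k-1}=-\Phi_{k+1},\qquad \pi^\circ_{Z_k,2k-1}=0 .$$
The *chain* is the following ordered list of equations, each with a *pivot* cell. It starts with (E0), followed by (E1)–(E4) for $k=1,\dots,n$ in turn.

| | Equation | Pivot |
|---|---|---|
| (E0) | $\pi_{A,0}=\pi_{B,0}$ | $(B,0)$ |
| (E1) | $\pi_{Z_k,2k-1}=0$ | $(Z_k,2k-1)$ |
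| (E2) | $\pi_{X_k}([2k-4,2k-1]\cap[0,2n])=0$ | $(X_k,2k-1)$ |
| (E3) | $\pi_{X_k}(\{2k-1,2k\})=0$ | $(X_k,2k)$ |
| (E4) | $\pi_{A,2k}=\pi_{B,2k}$ | $(Z_k,2k)$ |

The only cell that is not a pivot is $(A,0)$, which we call the *seed*.

**Lemma 5 (The chain).** *Each equation involves only its pivot, earlier pivots and the seed. The solutions of the chain are the multiples of $\pi^\circ$. All its intervals are windows for $\pi^\circ$ and $P=0$.*

*Proof.* The first statement is read from the list. It implies that the price at the seed determines a solution. The values of $\pi^\circ$ are $(0)$ in (E1) and $(-\Phi_{k+1},\Phi_{k+1})$ in (E3). In (E2), they are $(1,-1)$ for $k=1$ and $(\Phi_{k-1},0,\Phi_k,-\Phi_{k+1})$ for $k\ge2$. All of these are windows, and the line equations hold by definition. ∎

**Theorem 3 (Loss of all welfare).** *For every $T\ge3$, there is a market with two locations, period-dependent line capacities, no price-taking load and limit prices in $\{0,1\}$, with the following properties.*

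- *Its bids are hourly bids, ramping offers, ramping demand bids and a single one-period block.*
- *It has a supported dispatch of positive welfare in which no bid is rejected.*
- *If $0\le\bar\pi<\Phi_{\lceil T/2\rceil}$, the best welfare of a dispatch supported by prices in $[-\bar\pi,\bar\pi]$ is zero.*

*Proof.* Let $n=\lceil T/2\rceil-1$, and leave the last period empty if $T$ is even. We build the market together with a dispatch supported by $\pi^\circ$. The *excess* of a cell is its net output plus its net imports.

In each period $2k-1$, give the line capacity 1 and saturate it from $X_k$ to $Z_k$. Then go through the chain backwards.

- For a line equation, choose the flow that cancels the excess at the pivot. Give the line a strictly larger capacity, in both directions, in that period.
- For an interval equation, add a confined offer and a confined demand bid from Lemma 4, with limit price 0, at their reference schedules. Both trade a positive quantity at the pivot, so they can be scaled by positive factors to cancel its excess. For (E1), take them to be hourly bids.

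By Lemma 5, an excess that has been cancelled is never changed again. At the end only the seed has an excess, say $d$. Multiplying the excesses by $\pi^\circ$ shows that $d$ is the sum of the surpluses and rents at $\pi^\circ$. Each of these is at its maximum and is non-negative. The surpluses of the bids from (E2) and (E3) are positive, so $d>0$.

At the seed, add an hourly offer of quantity 1 and a buy block of quantity $d+1$, both with limit price 1. Execute both fully. The dispatch is now balanced, is supported by $\pi^\circ$, and has welfare $d$.

Consider any dispatch that accepts the block, and let $x\le1$ be the output of the last hourly offer. Multiplying its balance equations by $\pi^\circ$ gives
$$d+1\ \le\ x+d-\sum_{\text{rejected bids}}(\text{maximum surplus at }\pi^\circ).$$
The only other bids that could be rejected come from (E2) and (E3), so none is rejected. By Observation 1, any prices supporting this dispatch also support the one constructed above. By Observation 2, they solve the chain. The price at the seed is at least 1 because of the hourly offer, and at most 1 because of the block. The prices therefore agree with $\pi^\circ$, and reach $\Phi_{n+1}$.

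If $\bar\pi<\Phi_{n+1}$, the block must be rejected. All remaining demand has limit price 0, so welfare is at most 0. This value is attained by trading nothing at zero prices. ∎

Some rigidity beyond ramp-constrained offers is necessary for these effects.

**Observation 3.** *Suppose that a market of Section 2.2 has no price-taking load and no blocks, and that all its demand bids are hourly. Then a dispatch that has supporting prices has some in $[1-T,1]$.*

The proof is in the appendix.

### 4.3 Any number of locations

**Lemma 6 (Realization by a pool).** *Let $\pi^*$ be the unique solution of a system of line equations on a given graph and interval equations $\pi_l(I)=P|I|$ with $P\in\{0,1\}$. Suppose that each interval is a window for $\pi^*$ and its $P$, or satisfies the hypothesis of Lemma 3. Suppose also that these intervals cover all cells with a negative price. Then some pool on this graph has a dispatch that is supported by $\pi^*$ and by no other prices.*

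*Proof.* For each interval, take the plant and schedule of Lemma 3 or Lemma 4. At each location, add a plant with cost 0 whose capacity and ramp limits equal 1. It produces 1 when the price is non-negative and 0 otherwise. The total output is now positive in every cell.

Give all lines a small capacity $\varepsilon>0$. Saturate a line towards the higher price when the prices at its ends differ, and let it carry no flow otherwise. Define the loads by the balance equations. They are non-negative if $\varepsilon$ is small enough. The prices $\pi^*$ support this dispatch, and Observation 2 gives uniqueness. ∎

**Theorem 4 (General networks).** *For $L\ge2$ and $T\ge3$,*
$$\max(2,\Phi_{\lceil T/2\rceil})^{\lfloor L/2\rfloor}\ \le\ \Lambda(L,T)\ \le\ 4LT^3\,2^{(L-1)T},$$
*so that $\Lambda(L,T)=2^{\Theta(LT)}$. Moreover, $\Lambda(L,1)=1$ and $\Lambda(L,2)=L+1$. The lower bounds hold for pools on a path.*

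*Proof. Upper bound.* Take the system of Lemma 2, and let $q$ be its number of line equations. Those of a given period form a forest, so $q\le(L-1)T$.

Introduce cumulative prices $\Pi_{l,t}$ as in Theorem 1. The interval equations form a forest on the $L(T+1)$ nodes $(l,t)$. It has $L+q$ components, each within one location, and $L$ of them contain a node $(l,0)$. Take these nodes as roots, and choose a root in each of the other $q$ components. Every $\Pi_{l,t}$ equals the value at its root plus a constant of absolute value at most $T^2$.

The line equations now form a nonsingular $q\times q$ system in the unknown root values. Each row has at most four nonzero entries, all equal to $\pm1$, and a right-hand side of absolute value at most $4T^2$. The determinant is a nonzero integer, and Hadamard's inequality bounds each cofactor by $2^{q-1}$. Each root value is thus at most $2qT^22^q$ in absolute value. It follows that
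$$|\pi_{l,t}|\le(4q+2)T^22^q\le4LT^32^{(L-1)T}.$$

*Lower bound for $T\ge5$.* We apply Lemma 6 on the path $1,\dots,L$. Here and below, any cell that is not mentioned gets the equation $\pi_{l,t}=0$.

Let $n=\lceil T/2\rceil-1$. For $i\le\lfloor L/2\rfloor$, put a copy of the chain on the locations $(A,B)=(2i-1,2i)$, with time reversed when $i$ is even. Reversal takes windows to windows. Set the price at the first seed to 1.

The seed of copy $i+1$ lies in the period where copy $i$ ends. Join it to location $2i$ by a line equation in that period. The unique solution equals $\Phi_{n+1}^{\,i-1}\pi^\circ$ on copy $i$, up to reversal, and its negative prices are covered by (E3). Its largest entry is $\Phi_{n+1}^{\lfloor L/2\rfloor}$.

*Lower bound for $T\in\{3,4\}$.* For $i\le\lfloor L/2\rfloor$, give location $2i-1$ the prices $2^{i-1}(-1,1,-1)$ and location $2i$ the prices $2^{i-1}(-1,2,-1)$ in the first three periods. These prices are determined by the following equations.

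- The middle price of location 1 is 1.
- At location $2i-1$, the sums over $\{1,2\}$ and $\{2,3\}$ vanish. Both intervals are windows.
- Locations $2i-1$ and $2i$ have the same first price and the same third price.
- At location $2i$, the sum over $\{1,2,3\}$ vanishes. Lemma 3 applies to this interval.
- For $i<\lfloor L/2\rfloor$, locations $2i$ and $2i+1$ have the same middle price.

Lemma 6 gives the bound $2^{\lfloor L/2\rfloor}$. The cases $T\le2$ are in the appendix. ∎

## 5 The price test of the decomposition procedure

The Benders procedure of [1] repeatedly tests whether a dispatch has supporting prices. This test can be written without big-M constants [1, Theorem 3], so one may ask whether it at least has a simple combinatorial structure.

With one location, it does. The conditions of Lemma 1 and those of flat blocks are difference constraints on $\Pi_0,\dots,\Pi_T$. The test is then a search for a negative cycle in a graph with $T+1$ nodes. With two locations, it contains arbitrary linear systems.

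**Theorem 5 (Universality).** *Let $G\in\{0,\pm1\}^{m\times n}$ with $m,n\ge1$, and let $Q=\{z\ge0: Gz=0,\ z_1=1\}$. There is a market with two locations, $2mn$ periods, price-taking load, and only ramping offers with limit prices in $\{0,1\}$, together with a dispatch, such that reading the first $n$ prices at $A$ is a bijection from the supporting prices onto $Q$. All quantities are half-integers bounded by a polynomial in $n$.*

Every rational polyhedron in standard form is a one-to-one coordinate projection of such a set $Q$ of polynomial size. This is a standard reduction (see [11, 12]). Clear denominators and homogenize with $z_1$. Then create the successive doubles of each variable by equations $x'=x$ and $x''=x+x'$, and write each coefficient in binary.

*Proof.* Divide time into $m$ rounds of $2n$ positions. To *impose* a window means to add the corresponding confined offer at its reference schedule. By Lemma 4, this adds exactly the conditions that define the window. We use $P=0$ unless stated otherwise.

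At $A$, impose the following for each $i\le n$:

- in each round, a falling window from position $i$ to position $2n+1-i$;
- between consecutive rounds, a rising window from position $2n+1-i$ to position $i$ of the next round.

Let $z$ be the first $n$ prices at $A$. Subtracting the equations of nested windows shows that the prices at $A$ in every round are
$$z_1,\dots,z_n,\ -z_n,\dots,-z_1 .$$
The first partial sum of the $i$-th falling window gives $z_i\ge0$. Conversely, this pattern satisfies all the window conditions whenever $z\ge0$. Impose $z_1=1$ by a one-period window with $P=1$.

Give the line capacity $\frac12$. In round $r$, mark position $i$ if $G_{ri}=1$, and position $2n+1-i$ if $G_{ri}=-1$. In marked positions let the flow be zero, so that $B$ has the same price as $A$.

In unmarked positions, impose the price 0 at $B$ by a one-period window. In these positions, saturate the line towards $A$ during the first half of the round and towards $B$ during the second half. These flows maximize their rents whenever $z\ge0$.

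Finally, impose a falling window at $B$ on each whole round. In round $r$, its equation is $\sum_iG_{ri}z_i=0$. Its sign conditions then hold automatically, because the positive prices come before the negative ones.

Every cell has output at least $\frac12$, so the balance equations define non-negative loads. The supporting prices are exactly the patterns described, with $z\in Q$. Each cell lies in $O(n)$ windows of length at most $2n$, which bounds the quantities. ∎

## 6 Numerical illustration

Table 4 evaluates the formulas proved above. Prices are multiples of the largest limit price.

| $T$ | One location, exact worst case (Theorem 1) | Four-plant pool (Theorem 2) | Two-sided market (Theorem 3) |
|---|---|---|---|
| 12 | 42 | 52 | 8 |
| 24 | 156 | 984 | 144 |
| 48 | 600 | 317,808 | 46,368 |
| 96 | 2,352 | 32,951,280,096 | 4,807,526,976 |

*Table 4: The price range required.*

These are worst cases, and we make no claim that they are frequent. The four-plant pool is very close to infeasibility. Its total cost always lies in $[0,8T]$, so (1) shows that no dispatch can serve an extra load of more than $8T/g_{T/2}$ in the last period.

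An exchange may instead represent price-taking load by hourly bids at a price cap. The effect then appears as curtailment. By Theorem 2, if the cap is below $g_{T/2}$, no supported dispatch serves the whole load of that pool, although the plants are able to.

## 7 Conclusions

For hourly bids, convex ramping bids, flat blocks and price-taking load at one location, the price range of [1] can be set to $\lfloor (T+1)^2/4\rfloor$ when limit prices lie in $[0,1]$. No smaller value works for all such markets. With two or more locations and at least three periods, the worst-case range is $2^{\Theta(LT)}$. A single line is enough to force exponential big-M constants, and a range that is too small can remove all the welfare of a market that has an equilibrium. The lower bounds carry over to general MP bids and linear networks, which contain our markets as special cases.

Two questions remain open. For two locations, the growth factor per period lies between $\sqrt{(1+\sqrt5)/2}\approx1.27$ and 2, and we do not know its value. Our examples also use different upward and downward ramp limits, as the model of [1] allows, and we have not determined the worst case when the two must be equal.

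## Appendix A: Omitted proofs

### A.1 Proof of Observation 3

Fix the selection and $\varepsilon>0$. In every cell, add an unlimited supply at cost $1+\varepsilon$ per unit and an unlimited disposal at cost $T-1+\varepsilon$ per unit. Take an optimal solution of the enlarged linear program. In each period, decompose the flows into cycles and paths from sources to sinks. Reducing the flow along a path is feasible, since every flow interval contains 0.

The added supply is unused. Otherwise, reducing it along one path would save $1+\varepsilon$ per unit and lose at most 1.

Suppose that disposal is used in period $t$. It is then fed by some offer. Lower this offer slightly on the maximal interval containing $t$ on which its output is positive, which respects its ramp limits. In each period of the interval, reduce one of its paths, choosing in period $t$ a path to the disposal. Per unit, this saves $T-1+\varepsilon$ in period $t$ and loses at most 1 in each other period. Production costs do not increase, so optimality is contradicted.

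Optimal dual prices of the enlarged program therefore support a dispatch of the original market with the given selection, and they lie in $[1-T-\varepsilon,1+\varepsilon]$. By Observation 1, they support the given dispatch. The supporting prices form a closed set, so a limit point as $\varepsilon\to0$ gives the result. ∎

### A.2 Proof of Theorem 4 for $T\le2$

Take the system of Lemma 2, and join two cells when they occur in a common equation. Each component has a one-cell equation. Otherwise, adding 1 to its prices in period 1 and subtracting 1 from its prices in period 2 would give a second solution.

Put $p=\pi-\frac12$. A one-cell equation gives $|p|\le\frac12$. A line equation preserves $|p|$, and a two-period equation increases it by at most 1. A simple path uses at most $L$ two-period equations, and none if $T=1$. Hence $\Lambda(L,1)\le1$ and $\Lambda(L,2)\le L+1$.

A half-loaded plant with cost 1 attains the first bound. For the second, give the successive locations of a path the prices
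$$(0,2),\ (-2,2),\ (-2,4),\ (-4,4),\ \dots\quad\text{if $L$ is odd},$$
$$(-1,1),\ (-1,3),\ (-3,3),\ (-3,5),\ \dots\quad\text{if $L$ is even}.$$
Each pair is a rising window with $P\in\{0,1\}$. Consecutive locations share one price, which gives a line equation. A one-cell equation fixes the entry 0 or 1 at the first location. These equations determine all the prices, and the last one is $L+1$. Lemma 6 completes the proof. ∎
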